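# When Does Sharpness Reduction Generalize? Two Wells in Matrix Completion with Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Li and Arora showed that gradient descent with weight decay lowers the spherical sharpness of normalized models. They proposed this as the reason that normalization helps generalization, and asked why it favors low rank in matrix completion with Batch Normalization. We determine the high-dimensional landscape of spherical sharpness on the zero-loss set of that model. It has two wells, separated by a barrier of diverging height. In one well, the test loss is bounded by the excess sharpness, and every local minimum recovers the ground truth up to a vanishing error. In the other, no point improves appreciably on the zero predictor.

Either well can be the deeper one. For low-rank sign matrices we find the exact threshold: the flattest minimizers recover $M$ when $\|M\|_*(\sigma_1+\sigma_2)<\frac54\|M\|_F^2$, and learn nothing when the inequality is reversed. For products of random factors, they succeed at every fixed rank with Gaussian factors and fail at every rank $r\ge3$ with Rademacher factors. The failures persist with $d^2/\log^2d$ observations of a $d\times d$ matrix.

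## 1 Introduction

Normalization layers make the training loss $\mathcal L(w)$ invariant to the scale of the weights. For such losses, Lyu, Li and Arora [1] introduced the *spherical sharpness* $\lambda_1(\nabla^2\mathcal L(w/\|w\|))$. They proved that, near a manifold of minimizers, gradient descent with weight decay (GD+WD) follows a flow that decreases this quantity.

To explain generalization, one also needs to know that lower spherical sharpness gives a better predictor. The only model in [1] whose flattest predictor is identified is linear regression. The leading nonlinear example is overparameterized matrix completion with Batch Normalization (BN). There, the test loss is seen to fall together with the sharpness, and the learned matrix becomes nearly low-rank. Explaining this is posed as an open problem in [1, Section 7].

We study exactly that model. Sharpness reduction turns out to have a local generalization benefit for every incoherent low-rank target. Globally it can prefer pure memorization, even when the sample is far larger than recovery requires.

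### 1.1 Our Contributions

1. We prove that every interpolant that has learned the target only in part is very sharp. The flat interpolants therefore split into a generalizing well and a memorizing well. Both are nonempty, and no sharpness-reducing path connects them (Theorem 4.2).
2. We compute the depth of the generalizing well and show that, inside it, the excess sharpness bounds the test loss. All its local minima are close to the low-rank target (Theorem 4.3).
3. We bound the depth of the memorizing well from both sides. For sign matrices it tends to $5/2$ in our units, whatever the spectrum (Theorem 4.5).
4. We deduce an all-or-nothing transition for the flattest minimizers and locate it exactly for sign matrices. For the data generator of [1], the flattest minimizers learn nothing at every rank $r\ge10$ (Section 5).

**Technical Contribution.** Spherical sharpness is the product of a weight norm and a top eigenvalue, and its minimization does not reduce to a nuclear norm program. We show that learning raises the eigenvalue, while memorizing raises the norm. The sharp constant $5/2$ requires an exact interpolant whose Gram matrix is controlled, in operator norm, on the observed positions of every row and column. We build one from self-avoiding walks on the observation graph.

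## 2 Related Works

**Sharpness Reduction at the Edge of Stability.** Flows that reduce or constrain the top Hessian eigenvalue are derived in [1, 2, 3], and the central flow [4] allows several top eigenvalues. These works describe how the optimizer moves. Our results concern the landscape on which it moves, and need no eigengap.

**Flat Minima in Matrix Recovery.** Ding et al. [5] proved that minimizers of the Hessian *trace* recover low-rank matrices, exactly in sensing and approximately in completion. This has been extended to deep factorizations [6] and to label-noise SGD [7]. At depth two the trace induces a weighted nuclear norm, which has a single well. For the top eigenvalue, flat minima have been characterized in fully observed, unnormalized factorization [8, 9, 10], where all minimizers give the same predictor.

**Flat Minima That Do Not Generalize.** Wen, Li and Ma [11] exhibited ReLU architectures in which memorizing and generalizing solutions both minimize the Hessian trace. Liang et al. [12] showed that stable minima of ReLU networks can suffer from the curse of dimensionality. In our negative results, *every* flattest minimizer fails, and every generalizing interpolant is sharper by a constant. To our knowledge, no threshold of this kind was known for spherical sharpness.

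**Semidefinite Programs on Random Graphs.** Our construction adapts the Gaussian-wave idea of concentrating a feasible solution at the spectral edge [13]. Walk polynomials are used for related purposes in [14, 15], and Chebyshev approximations with correction terms appear in [16]. We estimate the walk matrices by color-coding [17].

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F,\|\cdot\|_*$ for the Frobenius and nuclear norms. The target is $M=u\Sigma v^\top\in\mathbb R^{d\times d}$. Here $u,v\in\mathbb R^{d\times r}$ have orthonormal columns, and $\Sigma=\operatorname{diag}(\sigma)$ with $\sigma_1\ge\dots\ge\sigma_r>0$. We normalize $\|M\|_F=1$, and set $\sigma_2=0$ if $r=1$.

Each entry is observed independently with probability $p$. Let $\delta_{ij}$ be the indicators, $\Omega$ the observed set, and $P_\Omega$ the map that zeroes all other entries. Put $y=P_\Omega M$ and $n=pd$. The model of [1] has weights $U,V\in\mathbb R^{d\times d}$, with prediction and losses

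$$X=\frac{\|y\|_F}{\|P_\Omega(UV^\top)\|_F}UV^\top,\qquad \mathcal L=\frac{\|P_\Omega X-y\|_F^2}{|\Omega|},\qquad \mathcal L_{\rm test}=\|X-M\|_F^2 .$$

The zero predictor has test loss $1$. Each ray of global minimizers of $\mathcal L$ meets the set of *interpolants*

$$\Gamma=\{(U,V):P_\Omega(UV^\top)=y\}$$

exactly once, and $X=UV^\top$ on $\Gamma$. For an interpolant, define

$$\tau=\|U\|_F^2+\|V\|_F^2,\qquad Q(Z)=\|U^\top Z\|_F^2+\|ZV\|_F^2,$$

$$\lambda=\max\{Q(Z):Z=P_\Omega Z,\ Z\perp y,\ \|Z\|_F=1\},\qquad \ell=\frac{\lambda}{\|y\|_F^2},\qquad S=\tau\ell .$$

**Lemma 3.1.** *On $\Gamma$, the spherical sharpness equals $\frac{2\|y\|_F^2}{|\Omega|}S$.*

The prefactor does not depend on the weights, so we call $S$ the sharpness. A *flattest minimizer* is a global minimizer of $S$ on $\Gamma$. The *overlap* $\rho=\langle X,M\rangle$ measures how much of the target has been learned.

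## 4 The Landscape of Spherical Sharpness

### 4.1 Assumptions

**Assumption 4.1.** The rank $r$ is fixed and $d\to\infty$. All entries of $u$ and $v$ have magnitude at most $\sqrt{\mu/d}$, where $\mu=O(\log d)$. The sampling rate satisfies $\log^6d\le n\le d/\log^2d$.

This assumption is in force throughout. The constants $C,C_0,c>0$ depend only on $r$, and $C$ may change from line to line. We set

$$\varepsilon=C_0\,\mu\sqrt{(\log d)/n},$$

so that $\varepsilon\mu\to0$. All theorems hold with probability tending to one.

### 4.2 Main Theorems

Define the *generalizing well* and the *memorizing well* as the following subsets of $\Gamma$:

$$\mathcal G=\{S\le c/\varepsilon,\ \rho>\tfrac12\},\qquad \mathcal M=\{S\le c/\varepsilon,\ \rho<\tfrac12\}.$$

**Theorem 4.2 (Two Wells).** *Every interpolant satisfies*

$$|\rho|\,|1-\rho|\le C\varepsilon S. \tag{1}$$

*The sets $\mathcal G$ and $\mathcal M$ are nonempty and compact, and they partition $\{S\le c/\varepsilon\}$. Every point of $\mathcal M$ has*

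$$\|X\|\le C\varepsilon S,\qquad \mathcal L_{\rm test}\ge1-C\varepsilon S .$$

*Moreover, $S_{\rm mem}:=\min_{\mathcal M}S\le C\mu$.*

In particular, $S$ always has a local minimum with test loss at least $1-o(1)$.

The depth of the other well depends only on the spectrum. Let

$$\lambda_*=\max\Big\{\sigma_1+\sigma_2,\ \max_{z\perp\sigma,\ \|z\|=1}2\sum_k\sigma_kz_k^2\Big\},\qquad S_{\rm gen}=2\|M\|_*\lambda_*,$$

where the inner maximum is omitted if $r=1$.

**Theorem 4.3 (The Generalizing Well).** *Every point of $\mathcal G$ satisfies*

$$\mathcal L_{\rm test}\le S-S_{\rm gen}+C\varepsilon S. \tag{2}$$

*Every local minimizer of $S$ on $\Gamma$ that lies in $\mathcal G$ has $|S-S_{\rm gen}|\le C\varepsilon$ and $\mathcal L_{\rm test}\le C\varepsilon$.*

We say that the flattest minimizers *recover $M$* if they all have test loss at most $C\varepsilon$. They *learn nothing* if they all have test loss at least $1-C\varepsilon$. Since $S_{\rm gen}\le4\sqrt r$, the two theorems immediately give the following.

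**Corollary 4.4 (All or Nothing).** *Fix $\eta>0$. The flattest minimizers recover $M$ if $S_{\rm mem}\ge S_{\rm gen}+\eta$, and learn nothing if $S_{\rm mem}\le S_{\rm gen}-\eta$.*

It remains to find $S_{\rm mem}$, which depends on the magnitudes of the entries. Let $\mathcal V$ be the disjoint union of the $d$ row indices and the $d$ column indices. For $a\in\mathcal V$, let $M_a$ be the corresponding row or column, with entries $M_{ab}$, and put $R_a=\sqrt d\,\|M_a\|$. The $R_a$ have mean square one.

Call $M$ *scalable* if all $R_a>0$ and the numbers $m_{ij}=dM_{ij}/(R_iR_j)$ are bounded by a constant and have mean square $1+o(1)$ along every row and column, uniformly. In this case, let $s$ be the second singular value of the matrix $\big(M_{ij}^2/(\|M_i\|\|M_j\|)\big)_{ij}$, and let

$$\theta^2=\max_{a\in\mathcal V}\sum_b\Big(\frac{R_b^2-1}{2}\Big)^2\frac{M_{ab}^2}{\|M_a\|^2}.$$

**Theorem 4.5 (The Memorizing Well).**

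*(a) If $\max_a|R_a-1|\to0$, then $S_{\rm mem}\ge\frac52-o(1)$.*

*(b) In general, $S_{\rm mem}\ge(1-o(1))\max_aR_a/\kappa$, where $\kappa^2=\frac2d\sum_aR_a^4$.*

*(c) If $M$ is scalable and $\max_aR_a^2\le1+2h$ with $h\le\frac32$, then*

$$S_{\rm mem}\le\tfrac52+h+\big(\tfrac32-h\big)s+\tfrac73\theta+o(1).$$

### 4.3 Proof Idea

**Learning Costs Curvature, Memorizing Costs Norm.** A large singular value of $U$ or $V$ is visible in the Hessian, so $\ell\gtrsim|\rho|$. A prediction of small nuclear norm correlates with $M$ about as well off the sample as on it, so $\tau\gtrsim|1-\rho|/\varepsilon$. Multiplying gives (1). An interpolant can be flat by making either factor small, but a partial learner pays for both.

**Why Low Rank Appears.** In $\mathcal G$, the factor $\ell$ cannot fall appreciably below $\lambda_*$, and $\tau$ cannot fall appreciably below $2\|M\|_*$. The balanced factorization of $M$ attains both bounds at once. Weight outside the singular spaces of $M$ raises $\tau$ and cannot buy a smaller $\ell$.

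**Why the Constant Is $5/2$.** Take a sign matrix, and measure $\tau$ in units of $\sqrt n$ and $\lambda$ in units of $\sqrt{p/d}$. The spectral edge of the sampling noise $y-pM$ forces $\tau\ge1$ in $\mathcal M$. Testing the Hessian on single rows and columns gives $\lambda\ge\tau/2+2/\tau$. Hence $S\ge2+\tau^2/2\ge5/2$. Weights concentrated on the top singular directions of the noise attain this value in the limit.

## 5 Case Study: Sign Matrices and Random Factors

**Theorem 5.1 (Sharp Threshold).** *Suppose that all entries of $M$ are $\pm1/d$. Then $S_{\rm mem}\to\frac52$. For any fixed $\eta>0$, the flattest minimizers*

- *recover $M$ if $\|M\|_*(\sigma_1+\sigma_2)\le\frac54-\eta$;*
- *learn nothing if $\|M\|_*(\sigma_1+\sigma_2)\ge\frac54+\eta$.*

At rank two, the threshold is $\sigma_2/\sigma_1=4-\sqrt{15}\approx0.127$. For example, take a constant matrix and flip the signs in one $\alpha d\times\alpha d$ block, with $\alpha\in(0,\frac12]$ fixed. Then $\sigma_1\sigma_2=2\alpha(1-\alpha)$, and the transition occurs at $\alpha=(2-\sqrt3)/4\approx0.067$.

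**Theorem 5.2 (Random Factors).** *Let $M$ be proportional to $U_\circ V_\circ^\top$, where $U_\circ,V_\circ\in\mathbb R^{d\times r}$ have i.i.d. entries, independent of $\Omega$. The flattest minimizers behave as follows.*

| Entries of the factors | Rank | Flattest minimizers |
|---|---|---|
| Standard Gaussian | every fixed $r$ | recover $M$ |
| Rademacher | $r=1$ | recover $M$ |
| Rademacher | $r\ge3$ | learn nothing |
| Uniform on $[-1,1]$ | $r\ge10$ | learn nothing |

At a given rank, these ensembles have the same limiting spectrum. Gaussian factors succeed because their few unusually heavy rows make memorization sharp. The last ensemble is the generator used in [1], where it is run at rank two.

## 6 Discussion

**Consequences for the Sharpness-Reduction Flow.** By Theorem 4.2, a continuous path in $\Gamma$ along which $S$ does not increase never leaves a well in which it starts. The flow of [1] is such a path. Started in $\mathcal G$, it obeys (2) at all times. Started in $\mathcal M$ with sharpness $S_0$, it has test loss at least $1-C\varepsilon S_0$ at all times. GD+WD inherits these bounds, up to the tracking error, wherever the main theorem of [1] applies.

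**What Normalization Contributes.** Without BN, the top Hessian eigenvalue is proportional to the maximum of $Q$ over unit matrices supported on $\Omega$. This is at least $p\|X\|/2$ by Lemma A.1. It is at most $C\sqrt{\mu p/d}$ at the memorizing interpolant of Appendix B.1. So without BN, every flattest minimizer has $\|X\|\le C\sqrt{\mu/n}$ and learns nothing, for every target. Normalization supplies the factor $\tau$, and this factor makes recovery possible.

## 7 Conclusions and Future Work

In matrix completion with BN, reducing spherical sharpness promotes low rank inside one well and preserves memorization inside another. The depths of the two wells decide whether the flattest minimizers generalize. For sign matrices, the outcome is independent of the sample size throughout our range.

We have not determined which well GD+WD enters from a random initialization, whose sharpness may exceed the barrier. Our bounds also leave open which well is deeper for uniform factors of rank below ten. This includes the experiments of [1], whose sizes ($d\le100$) are in any case outside our asymptotic regime. The exact value of $S_{\rm mem}$ for general entry magnitudes is another open question.

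## A Additional Preliminaries

Write $A=UU^\top$, $B=VV^\top$ and $\nu=\sqrt{p/d}$. Then $\nu d=\sqrt n$ and $\nu\sqrt n=p$. We use freely that $\|X\|_*\le\tau/2$, that $\|M\|_*\le\sqrt r$, and that $R_a^2\le\mu$. The function $\sqrt Q$ is a seminorm, with

$$Q(Z)\le\tau\|Z\|^2\qquad\text{and}\qquad Q(Z)\le(\|A\|+\|B\|)\|Z\|_F^2 .$$

### A.1 Concentration

A bound holds *with overwhelming probability* (w.o.p.) if, for each fixed $D$, it holds with probability at least $1-d^{-D}$, with constants that may depend on $D$. We use the scalar and matrix Bernstein and Chernoff inequalities [20], and the following bound.

**Norm bound [18, Section 4].** *Let $E\in\mathbb R^{d\times d}$ have independent centered entries of magnitude at most $b$. Suppose that their variances sum to at most $\varsigma^2$ in each row and each column. For each fixed $\eta>0$, w.o.p.,*

$$\|E\|\le(2+\eta)\varsigma+O_\eta\big(b\sqrt{\log d}\big). \tag{3}$$

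Let $P_{\mathcal T}$ be the orthogonal projection onto $\mathcal T=\{uF^\top+F'v^\top:F,F'\in\mathbb R^{d\times r}\}$. For large $C_0$, the following hold with probability tending to one.

- **(E1)** Every row and column has at least $(1-\varepsilon)n$ observed entries.
- **(E2)** $\|(p^{-1}P_\Omega-I)(uEv^\top)\|\le\varepsilon\|E\|_F$ for all $E\in\mathbb R^{r\times r}$.
- **(E3)** $\|P_{\mathcal T}(p^{-1}P_\Omega-I)P_{\mathcal T}\|\le\varepsilon$.
- **(E4)** $\|y-pM\|\le C\nu\sqrt\mu$.

Here (E1) is the Chernoff bound. For (E2), apply (3) to $(\delta_{ij}-p)_{ij}$, and multiply on the two sides by $\operatorname{diag}(u_k)$ and $\operatorname{diag}(v_l)$. The left side of (E3) is $O(\sqrt{\mu r\log d/n})$ by [19, Theorem 4.1]. Finally, (E4) is (3) with $\varsigma=\nu\sqrt\mu$ and $b=\sqrt r\mu/d$.

We work on this event. The space $\mathcal T$ contains $M$ and the restriction of $M$ to any one row or column. Thus (E3) gives

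$$\|y\|_F^2=(1\pm\varepsilon)p,\qquad \|y_a\|^2=(1\pm\varepsilon)\nu^2R_a^2\quad(a\in\mathcal V). \tag{4}$$

### A.2 Basic Lemmas

**Proof for Lemma 3.1.** Let $J$ be the differential of $(U,V)\mapsto P_\Omega(UV^\top)$. On matrices supported on $\Omega$, its adjoint is $Z\mapsto(ZV,Z^\top U)$, so $\|J^*Z\|^2=Q(Z)$. The differential of $z\mapsto\|y\|_Fz/\|z\|_F$ at $y$ is the projection $P$ onto $y^\perp$. Since the residual vanishes, $\nabla^2\mathcal L=\frac2{|\Omega|}J^*PJ$, with top eigenvalue $2\lambda/|\Omega|$. Rescaling the weights to unit norm multiplies the Hessian by $\tau$. ∎

**Lemma A.1.** *Every interpolant satisfies*

$$\|X\|\le\max\{\|A\|,\|B\|\}\le\frac{\ell}{1-3\varepsilon},\qquad \tau\ge1,\qquad \|u^\top Xv-\Sigma\|_F\le C\varepsilon\tau .$$

*Proof.* Let $x$ be a unit top eigenvector of $A$, and put $\omega_j=\sum_i\delta_{ij}x_i^2\in[0,1]$. By (E1), $\sum_j\omega_j\ge(1-\varepsilon)n$. Hence at least two columns $j$ have $\omega_j\ge(1-2\varepsilon)p$. Some nonzero combination $Z=\sum_j\beta_jP_\Omega(xe_j^\top)$ over these two columns is orthogonal to $y$. For this $Z$,

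$$Q(Z)\ge\|A\|\sum_j\beta_j^2\omega_j^2\ge(1-2\varepsilon)p\,\|A\|\,\|Z\|_F^2 .$$

By (4), $\ell\ge(1-3\varepsilon)\|A\|$. The same argument applies to $B$, and $\|X\|^2\le\|A\|\|B\|$.

Next, (E2) gives $\|y/p\|\le1+\varepsilon$. Therefore $1-\varepsilon\le\langle y/p,X\rangle\le(1+\varepsilon)\tau/2$, so $\tau\ge1$.

Finally, $P_\Omega(X-M)=0$. For $\|E\|_F=1$, this gives

$$\langle uEv^\top,X-M\rangle=\langle(I-p^{-1}P_\Omega)(uEv^\top),X-M\rangle\le\varepsilon(\tau/2+\sqrt r)\le C\varepsilon\tau .\qquad∎$$

Our constructions may use factors with more than $d$ columns. The definitions of $\tau,Q,\ell,S$ apply to them unchanged, and the next lemma removes the extra columns.

**Lemma A.2.** *(i) A pair of any width can be replaced by a pair of width $d$ with the same product, without increasing $\tau$ or any value of $Q$.*

*(ii) Suppose that $(U,V)$ is a local minimizer of $S$ on $\Gamma$. Then every interpolant $(U',V')$ satisfies $\tau'/\tau+\ell'/\ell\ge2$.*

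*Proof.* (i) Narrower pairs can be padded with zeros. For a wider pair, choose $O$ with $d$ orthonormal columns whose span contains the rows of $U$. The pair $(UO,VO)$ has the same $X$ and $A$, while $B$ becomes $VOO^\top V^\top\preceq B$.

(ii) The rows of $V$ lie in the row space of $U$. Otherwise, shrinking their orthogonal component would preserve $X$, strictly decrease $\tau$, and not increase $\ell$. As $\ell>0$, this would contradict local minimality.

Suppose that $\tau'/\tau+\ell'/\ell<2$. Put

$$U_t=[\sqrt{1-t}\,U,\ \sqrt t\,U'],\qquad V_t=[\sqrt{1-t}\,V,\ \sqrt t\,V'].$$

This pair interpolates. Its sharpness is at most $((1-t)\tau+t\tau')((1-t)\ell+t\ell')$, which is less than $S$ for small $t>0$. Reduce its width with a matrix $O_t$ as in (i), and take a sequence $t\to0$ along which $O_t\to O$.

The range of $O$ contains the rows of $[U,0]$, and hence those of $[V,0]$. So the $2d$ rows of the limiting pair have the same Gram matrix as those of $(U,V)$. The limit is therefore $(UO',VO')$ for an orthogonal matrix $O'$. The interpolants $(U_tO_tO'^\top,V_tO_tO'^\top)$ converge to $(U,V)$ and have smaller sharpness, a contradiction. ∎

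## B Proofs for the Two Wells

### B.1 Proof for Theorem 4.2

By Lemma A.1,

$$|\rho|\le\sqrt r\,\|X\|\le C\ell,\qquad |1-\rho|=|\langle\Sigma,u^\top Xv-\Sigma\rangle|\le C\varepsilon\tau. \tag{5}$$

Their product is (1). For small $c$, it excludes $\rho=\frac12$ from $\{S\le c/\varepsilon\}$. This sublevel set is compact, since $S$ is continuous and Lemma A.1 gives $S\ge\tau^2/(4d)$. So both wells are compact.

On $\mathcal M$, (5) gives $\tau\ge1/(C\varepsilon)$. Hence $\|X\|\le2\ell\le C\varepsilon S$, and $\mathcal L_{\rm test}\ge1-2\rho\ge1-C\varepsilon S$.

**A point of $\mathcal M$.** The matrix $X_0=(y-pM)/(1-p)$ agrees with $M$ on $\Omega$. It has a factorization with $A=B=\|X_0\|I$, because the corresponding $2d\times2d$ block matrix is positive semidefinite. For this pair, $\tau=2d\|X_0\|$ and $Q(Z)=2\|X_0\|\|Z\|_F^2$. By (E4) and (4), $S\le C\mu$ and $\rho=o(1)$. Since $\varepsilon\mu\to0$, Lemma A.2(i) gives a point of $\mathcal M$ with $S\le C\mu$.

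**A point of $\mathcal G$.** Take $U=u\Sigma^{1/2}$ and $V=v\Sigma^{1/2}$, padded with zeros. Then $Q(Z)=Q(P_{\mathcal T}Z)$. On $\mathcal T$, the form $Q$ has eigenvectors $u_kv_l^\top$ with eigenvalues $\sigma_k+\sigma_l$, and its remaining eigenvalues are among the $\sigma_k$. Its maximum over unit matrices orthogonal to $M$ is therefore $\lambda_*$.

If $Z=P_\Omega Z$ and $Z\perp y$, then $P_{\mathcal T}Z\perp M$. Also $\|P_{\mathcal T}Z\|_F^2\le(1+\varepsilon)p\|Z\|_F^2$ by (E3). The values of $\tau$ and $\ell$ at this pair thus satisfy

$$\tau_0=2\|M\|_*,\qquad \ell_0\le\frac{1+\varepsilon}{1-\varepsilon}\lambda_*. \tag{6}$$

It has $\rho=1$ and bounded sharpness, so it lies in $\mathcal G$. ∎

### B.2 Proof for Theorem 4.3

Fix a point of $\mathcal G$. By (5), $\ell\ge1/C$. Thus $1/C\le\ell\le S$ and $\tau\le CS$. Put $\alpha_k=\frac12(u_k^\top Au_k+v_k^\top Bv_k)$. By Lemma A.1,

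$$\alpha_k\ge u_k^\top Xv_k\ge\sigma_k-C\varepsilon S. \tag{7}$$

**A lower bound for $\ell$.** Let $E\in\mathbb R^{r\times r}$ satisfy $E\perp\Sigma$ and $\|E\|_F=1$. Choose $\beta$ so that $Z=P_\Omega(uEv^\top)-\beta y$ is orthogonal to $y$. By (E3), $|\beta|\le2\varepsilon$ and $\|Z\|_F^2\le(1+\varepsilon)p$. By (E2), $\|Z/p-uEv^\top\|\le4\varepsilon$. Consequently,

$$\sqrt{Q(uEv^\top)}\le\sqrt{Q(Z)}/p+4\varepsilon\sqrt\tau\le(1+\varepsilon)\sqrt\ell+4\varepsilon\sqrt\tau .$$

Squaring gives $Q(uEv^\top)\le\ell+C\varepsilon S$.

Suppose that $r\ge2$. The average of $Q(uEv^\top)$ over $E=e_1e_2^\top$ and $E=e_2e_1^\top$ is $\alpha_1+\alpha_2$. For $E=\operatorname{diag}(z)$ with $z\perp\sigma$, its value is $2\sum_k\alpha_kz_k^2$. With (7), we obtain

$$\ell\ge\lambda_*-C\varepsilon S. \tag{8}$$

For $r=1$, (8) follows from (7) and the bound $\ell\ge(1-3\varepsilon)\alpha_1$ of Lemma A.1.

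**The test loss.** Let $\tau_\parallel=2\sum_k\alpha_k\le\tau$. By (7) and (8), $\ell\tau_\parallel\ge S_{\rm gen}-C\varepsilon S$. Therefore

$$\begin{aligned}\|X-uu^\top Xvv^\top\|_F^2&\le\|(I-uu^\top)U\|_F^2\,\|B\|+\|A\|\,\|(I-vv^\top)V\|_F^2\\&\le\frac{\ell(\tau-\tau_\parallel)}{1-3\varepsilon}\le S-S_{\rm gen}+C\varepsilon S .\end{aligned}$$

The remaining, orthogonal part of $X-M$ has squared norm $\|u^\top Xv-\Sigma\|_F^2\le C\varepsilon^2S^2\le C\varepsilon S$. This proves (2).

**Local minimizers.** By (6), (7) and (8), both $\tau_0/\tau$ and $\ell_0/\ell$ are at most $1+C\varepsilon S$. At a local minimizer their sum is at least $2$, by Lemma A.2(ii). So each is at least $1-C\varepsilon S$, and

$$S\le(S_{\rm gen}+C\varepsilon)(1-C\varepsilon S)^{-2}.$$

Since $\varepsilon S\le c$ and $c$ is small, this gives $S\le C$. Substituting back gives $S\le S_{\rm gen}+C\varepsilon$. Now (2) yields both $\mathcal L_{\rm test}\le C\varepsilon$ and $S\ge S_{\rm gen}-C\varepsilon$. ∎

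## C Lower Bounds for the Memorizing Well

**Proof for Theorem 4.5(a) and (b).** Take a minimizer of $S$ over $\mathcal M$. By Theorem 4.2, it has $\|X\|\le C\varepsilon\mu=o(1)$.

**The norm.** Let $1\le t\le2\sqrt\mu$. Obtain $G$ from $M$ by zeroing every row and column with $R_a>t$, and suppose that $\|G\|_F^2\ge\frac12$. By (3), $\|pG-P_\Omega G\|\le(2+o(1))t\nu$. On the other hand, $\|G\|_*\le\sqrt r$ and $P_\Omega(X-M)=0$, so

$$\langle pG-P_\Omega G,M-X\rangle=p\langle G,M-X\rangle=p\big(\|G\|_F^2-o(1)\big).$$

Since $\|M-X\|_*\le\sqrt r+\tau/2$ and $\sqrt n/t\to\infty$, it follows that

$$\tau\ge(1-o(1))\,\|G\|_F^2\,\sqrt n/t. \tag{9}$$

**The eigenvalue.** Consider a row $i$ with $y_i\ne0$. Let $Z$ have row $i$ equal to $\hat y_i=y_i/\|y_i\|$ and all other rows zero. By interpolation, $\|y_i\|=\langle\hat y_iV,U_i\rangle\le\|\hat y_iV\|\sqrt{A_{ii}}$. Hence

$$Q(Z)\ge A_{ii}+\|y_i\|^2/A_{ii}.$$

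By (4), the component of $Z$ along $y$ has squared Frobenius norm at most $2\mu/d$. By Lemma A.1, $\|A\|+\|B\|\le C\lambda/p$. The seminorm property then gives $\sqrt{Q(Z)}\le(1+C\sqrt{\mu/n})\sqrt\lambda$.

Columns are treated in the same way. Write $w_a$ for the diagonal entry of $A$ or $B$ at $a\in\mathcal V$. We have shown that, uniformly over $a$ with $R_a>0$,

$$(1+o(1))\lambda\ge w_a+\nu^2R_a^2/w_a. \tag{10}$$

**Part (a).** Put $\bar\tau=\tau/\sqrt n$. Taking $t=\max_aR_a$ in (9) gives $\bar\tau\ge1-o(1)$. The $w_a$ have mean $\nu\bar\tau/2$. Averaging (10) and using the convexity of $1/w$ gives $(1+o(1))\lambda\ge\nu(\bar\tau/2+2/\bar\tau)$. Thus

$$S=(1+o(1))\,\bar\tau\lambda/\nu\ge(1-o(1))(2+\bar\tau^2/2)\ge\tfrac52-o(1).$$

**Part (b).** Take $t=\kappa\in[2,2\sqrt\mu]$. The deleted rows and columns have total squared norm at most $\sum_aR_a^4/(d\kappa^2)=\frac12$. So (9) gives $\tau\ge(1-o(1))\sqrt n/(2\kappa)$. By (10), $\lambda\ge(2-o(1))\nu\max_aR_a$. Multiply these bounds and divide by $\|y\|_F^2$. ∎

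## D Construction of Flat Memorizing Interpolants

Assume the hypotheses of Theorem 4.5(c). Implicit constants in this appendix may also depend on the bound for $|m_{ij}|$ and on the fixed integers $k$ and $L$ below.

### D.1 Self-Avoiding Walks

Define symmetric matrices $\Delta$ and $Y$, indexed by $\mathcal V$. They vanish on row–row and column–column pairs. For a row $i$ and a column $j$,

$$\Delta_{ij}=\delta_{ij},\qquad Y_{ij}=(\delta_{ij}-p)\,m_{ij}/\sqrt n .$$

The entries of $Y$ are $O(n^{-1/2})$ and have variance $O(1/d)$. By (3) and Bernstein's inequality, w.o.p.,

$$\|Y\|=O(1),\qquad \max_a\Big|\sum_bY_{ab}^2-1\Big|=o(1). \tag{11}$$

Let $N_a$ be the coordinate projection onto the neighbors of $a$ in the graph $\Delta$, and put $\xi_a=N_aYe_a$. Let $T_0=I$ and

$$T_k(a,b)=\sum_{\substack{a=a_0,\dots,a_k=b\\ \text{all distinct}}}Y_{a_0a_1}\cdots Y_{a_{k-1}a_k}.$$

Let $q_0=1$, $q_1=x$ and $q_{k+1}=xq_k-q_{k-1}$. These polynomials are orthonormal for the semicircle law on $[-2,2]$. We write $\circ$ for the entrywise product.

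**Lemma D.1.** *For each fixed $k$, the following tend to zero in probability:*

*(i) $\|T_k-q_k(Y)\|$;*

*(ii) $\|\Delta\circ T_k\|$, if $k\ge2$;*

*(iii) $\max_a\|N_aT_kN_a-\mathbf 1_{\{k=2\}}\xi_a\xi_a^\top\|$, if $k\ge1$.*

*Proof.* Color the vertices independently and uniformly by $\chi:\mathcal V\to\{0,\dots,k\}$. Let $D_l$ be the projection onto color $l$, and put

$$F_{l,l'}=D_lYD_{l+1}\cdots YD_{l'},\qquad F_{l,l}=D_l .$$

A walk with distinct colors is self-avoiding, so $T_k=(k+1)^{k+1}\mathbb E_\chi F_{0,k}$. In particular, $\|T_k\|=O(1)$ w.o.p.

The estimates below hold w.o.p. for each fixed coloring and vertex, with uniform constants. Every quantity involved is also deterministically at most $d^{O(1)}$. An $o(1)$ bound therefore holds in expectation after maximizing over vertices. It passes to the average over $\chi$ by Jensen's and Markov's inequalities.

Fix $\chi$. Blocks of $Y$ or $\Delta$ that belong to different unordered pairs of colors are independent. We first claim that

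$$\max_{a,b}|F_{l,l'}(a,b)|=O(n^{-1/2})\qquad(l<l'). \tag{12}$$

This is clear for $l'=l+1$. Otherwise, write $F_{l,l'}=(D_lYD_{l+1})F_{l+1,l'}$ and condition on the second factor. By induction, each entry is a sum of independent centered terms of size $O(1/n)$, with total variance $O(1/d)$. Bernstein's inequality bounds it by $O(\sqrt{\log d/d}+\log d/n)=O(n^{-1/2})$.

**Part (i).** Let $k\ge1$. The entry $(YT_k)(a,b)$ sums over self-avoiding walks $a_0,\dots,a_k=b$, preceded by a step from $a$ to $a_0$. Either $a$ is new, or $a=a_1$, or $a=a_l$ for some $l\ge2$. When $a=a_1$, sum over all $a_0$ and subtract the terms with $a_0=a_l$. This gives the exact identity

$$YT_k=T_{k+1}+\operatorname{diag}(Y^2)\,T_{k-1}+\sum_{l=2}^k(E_l-H_l),$$

where $\operatorname{diag}$ keeps the diagonal of a matrix, and

$$E_l=(k+1)^{k+1}\,\mathbb E_\chi\big[\operatorname{diag}(YF_{0,l})F_{l,k}\big],\qquad H_l=(k+1)^k\,\mathbb E_\chi\big[(Y\circ Y\circ F_{1,l})F_{l,k}\big].$$

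In $\operatorname{diag}(YF_{0,l})$, the first factor contributes only entries between colors $l$ and $0$. These are independent of $F_{0,l}$ because $l\ge2$. The argument for (12) bounds this diagonal matrix by $O(n^{-1/2})$.

By (11) and (12), all absolute row and column sums of $Y\circ Y\circ F_{1,l}$ are $O(n^{-1/2})$, and hence so is its norm. Thus $YT_k=T_{k+1}+T_{k-1}+o(1)$ in operator norm. Part (i) follows by induction.

**Part (ii).** For even $k$, the matrix vanishes because the graph is bipartite. For odd $k\ge3$, the entries of $\Delta$ between colors $0$ and $k$ are independent of $F=F_{0,k}$. Given $F$, the matrix $\Delta\circ F$ has mean $pF$. By (12) and the matrix Bernstein inequality,

$$\|\Delta\circ F\|=O\big(p+\sqrt{p\log d}+\log d/\sqrt n\big)=o(1).$$

**Part (iii).** For odd $k$, the matrix $N_aT_kN_a$ vanishes. Let $k\ge2$ be even. We use the matrix Chernoff inequality in the following form. If $H$ is fixed and a coordinate projection $N$ keeps coordinates independently with probabilities at most $p$, then w.o.p.

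$$\|NH\|^2=O\Big(p\|H\|^2+\log d\cdot\max_b\|e_b^\top H\|^2\Big). \tag{13}$$

Split $F_{0,k}=F'+F''$ into the walks that avoid $a$ and those that visit it. The matrix $F'$ is the same product with row and column $a$ of $Y$ set to zero. It therefore has norm $O(1)$ and obeys (12). Moreover, $F'$, $N_aD_0$ and $N_aD_k$ are independent.

Apply (13) to each row of $F'$, viewed as a column vector. This shows that every row of $F'N_a$ has squared norm $O(p+\log d/n)$. A second application, with $H=F'N_a$ and $N=N_aD_0$, gives

$$\|N_aF'N_a\|^2=O(p\log d+\log^2d/n)=o(1).$$

If $k=2$, the walks with middle vertex $a$ contribute exactly $\xi_a\xi_a^\top-\operatorname{diag}(\xi_a\xi_a^\top)$ to $N_aT_2N_a$. The diagonal term is $O(1/n)$. Walks that start or end at $a$ are removed by $N_a$.

If $k\ge4$, put $l=\chi(a)$. For $l\in\{0,k\}$ we have $N_aF''N_a=0$. Otherwise,

$$N_aF''N_a=(N_aF_{0,l}e_a)(e_a^\top F_{l,k}N_a).$$

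Both factors are $O(1)$, and by symmetry we may assume that $l\ge2$. Then $N_aD_0$ is independent of $F_{0,l}$. By (12) and (13), the first factor has squared norm $O(p+\log d/n)=o(1)$. ∎

### D.2 Proof for Theorem 4.5(c)

**An exact interpolant.** Fix an integer $L\ge1$. Let $f=\sum_kc_kq_k$ be the positive multiple of $(x+2)^{2L}$ with $c_1=1$. The coefficients $c_0,c_1,c_2$ are the integrals of $f$, $xf$ and $(x^2-1)f$ against the semicircle law. As $L\to\infty$, the weight $f$ concentrates at $x=2$. Hence

$$c_0\to\tfrac12,\qquad c_2\to\tfrac32. \tag{14}$$

Put

$$E=\Delta\circ\sum_{k\ge2}c_kT_k,\qquad \gamma=\Big\|\sum_kc_kT_k-f(Y)\Big\|+\|E\|,\qquad \widetilde W=\frac{\sum_kc_kT_k-E+\gamma I}{1-p}.$$

Since $f(Y)\succeq0$, we have $\widetilde W\succeq0$. On $\Omega$, $\widetilde W_{ij}=m_{ij}/\sqrt n$ exactly. By Lemma D.1, $\gamma=o(1)$ and, in operator norm and uniformly in $a$,

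$$N_a\widetilde WN_a=c_0N_a+c_2\,\xi_a\xi_a^\top+o(1). \tag{15}$$

Let $R=\operatorname{diag}(R_a)$, so that $\|R\|\le2$, and put $W=\nu R\widetilde WR$. Then $W\succeq0$ and $W_{ij}=M_{ij}$ on $\Omega$. So $W$ is the Gram matrix of the rows of an interpolating pair $(U,V)$ of width $2d$. This pair has

$$\tau=(2c_0+o(1))\sqrt n,\qquad \|X\|=O(\nu)=o(1). \tag{16}$$

**Its Hessian.** Let $Z$ be supported on $\Omega$, with $\|Z\|_F=1$. View its row or column $Z_a$ as a vector supported on the neighbors of $a$. Then $Q(Z)=\sum_aZ_a^\top WZ_a$. By (4),

$$R\xi_a=(1-p)\,y_a/(\nu R_a)=(1+o(1))\,y_a/\|y_a\| .$$

Let $\Pi_{\rm r}$ and $\Pi_{\rm c}$ be the orthogonal projections onto $\{Dy\}$ and $\{yD\}$, where $D$ ranges over diagonal matrices. Then (15) gives

$$Q(Z)/\nu=c_0\sum_{ij}(R_i^2+R_j^2)Z_{ij}^2+c_2\big(\|\Pi_{\rm r}Z\|_F^2+\|\Pi_{\rm c}Z\|_F^2\big)+o(1), \tag{17}$$

uniformly in $Z$. We bound the two terms for $Z\perp y$.

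The normalized single rows of $y$ form an orthonormal basis for the range of $\Pi_{\rm r}$. The normalized single columns do the same for $\Pi_{\rm c}$. The inner products between the two bases are $y_{ij}^2/(\|y_i\|\|y_j\|)$. Up to diagonal factors $1+o(1)$, this is the matrix $(\delta_{ij}R_iR_jm_{ij}^2/n)_{ij}$. By (3), it is within $o(1)$ of its mean, which is the matrix that defines $s$.

Both ranges contain $y$, which accounts for the top singular value $1$. So on $y^\perp$ we have $\|\Pi_{\rm r}\Pi_{\rm c}\|\le s+o(1)$. Any two orthogonal projections satisfy $\|\Pi+\Pi'\|\le1+\|\Pi\Pi'\|$. Hence

$$\|\Pi_{\rm r}Z\|_F^2+\|\Pi_{\rm c}Z\|_F^2\le1+s+o(1). \tag{18}$$

Next, let $\mathcal D$ multiply the entry $(i,j)$ by $(R_i^2-1)/2$. Then $\mathcal D\preceq hI$. By (4) and Bernstein's inequality, with summands of size $O(1/n)$,

$$\|\mathcal D\Pi_{\rm c}\|^2=\max_j\sum_i\Big(\frac{R_i^2-1}2\Big)^2\frac{y_{ij}^2}{\|y_j\|^2}\le\theta^2+o(1).$$

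Write $Z'=\Pi_{\rm c}Z$, $Z''=Z-Z'$ and $t=\|Z'\|_F^2$. Then

$$\langle Z,\mathcal DZ\rangle=\langle Z'',\mathcal DZ''\rangle+\langle Z'+2Z'',\mathcal DZ'\rangle\le h(1-t)+\theta\sqrt{t(4-3t)}+o(1).$$

Here $\sqrt{t(4-3t)}\le2/\sqrt3<7/6$. Adding the same bound with rows and columns exchanged gives

$$\tfrac12\sum_{ij}(R_i^2+R_j^2)Z_{ij}^2\le1+2h-h\big(\|\Pi_{\rm r}Z\|_F^2+\|\Pi_{\rm c}Z\|_F^2\big)+\tfrac73\theta+o(1). \tag{19}$$

**Conclusion.** Combine (14) and (17)–(19), using $h\le\frac32$. This yields

$$\lambda/\nu\le1+2h+\big(\tfrac32-h\big)(1+s)+\tfrac73\theta+\eta_L+o(1),$$

where $\eta_L\to0$ as $L\to\infty$. By (16) and (4), $S=(2c_0+o(1))\lambda/\nu$ and $\rho=o(1)$. Lemma A.2(i) turns the pair into a point of $\mathcal M$ without increasing $S$. Letting first $d\to\infty$ and then $L\to\infty$ proves the claim. ∎

## E Proofs for the Case Study

**Proof for Theorem 5.1.** Here $R_a=1$ and $m_{ij}=\pm1$. So $M$ is scalable with $h=s=\theta=0$, and Theorem 4.5(a) and (c) give $S_{\rm mem}\to\frac52$.

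We always have $S_{\rm gen}\ge2\|M\|_*(\sigma_1+\sigma_2)$, so Corollary 4.4 gives the second case.

In the first case,

$$\tfrac54>\|M\|_*(\sigma_1+\sigma_2)\ge1+(1-\sigma_1^2),$$

so $\sigma_1^2>\frac34$. A unit vector $z\perp\sigma$ has $z_1^2\le1-\sigma_1^2<\frac12$. Hence

$$2\sum_k\sigma_kz_k^2\le2\sigma_2+2(\sigma_1-\sigma_2)z_1^2\le\sigma_1+\sigma_2 .$$

Thus $\lambda_*=\sigma_1+\sigma_2$ and $S_{\rm gen}\le\frac52-2\eta$. Corollary 4.4 applies again. ∎

**Proof for Theorem 5.2.** Rescale the entries of the factors to have variance one. Let $x_a\in\mathbb R^r$, for $a\in\mathcal V$, be the rows of the two factors. By the law of large numbers, $U_\circ^\top U_\circ/d$ and $V_\circ^\top V_\circ/d$ tend to $I$. Consequently, uniformly in the indices,

$$\sigma_k\to r^{-1/2},\qquad M_{ij}=(1+o(1))\frac{x_i\cdot x_j}{d\sqrt r},\qquad R_a^2=(1+o(1))\frac{\|x_a\|^2}{r}.$$

We may take $\mu=O(\max_a\|x_a\|^2)=O(\log d)$. For $r=1$ we have $S_{\rm gen}=2$. For $r\ge2$ we have $S_{\rm gen}\to4$, since $\sigma_1+\sigma_2\le\lambda_*\le2\sigma_1$.

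**Gaussian factors.** Here $\max_aR_a\to\infty$ while $\kappa=O(1)$. By Theorem 4.5(b), $S_{\rm mem}\to\infty$.

**Bounded factors.** Let $x=(x^{(1)},\dots,x^{(r)})$ have the law of a row. This law is invariant under sign changes and permutations of the coordinates. We have

$$m_{ij}=(1+o(1))\sqrt r\,\frac{x_i\cdot x_j}{\|x_i\|\|x_j\|},\qquad \mathbb E\,\frac{xx^\top}{\|x\|^2}=\frac Ir .$$

So $M$ is scalable.

Up to diagonal factors $1+o(1)$, the matrix defining $s$ has entries $\frac1d\langle\phi(x_i),\phi(x_j)\rangle$, where $\phi(x)=xx^\top/\|x\|$. The component of $\phi$ along $I$ contributes a matrix of rank one. Therefore

$$s\le\max_H\ \mathbb E\,\frac{(x^\top Hx)^2}{\|x\|^2}+o(1),$$

where $H$ ranges over symmetric traceless matrices with $\|H\|_F=1$. By symmetry, the expectation equals

$$2\beta\sum_{k\ne l}H_{kl}^2+(\beta'-\beta)\sum_kH_{kk}^2,\qquad\text{where}\quad \beta=\mathbb E\frac{(x^{(1)}x^{(2)})^2}{\|x\|^2},\quad\beta'=\mathbb E\frac{(x^{(1)})^4}{\|x\|^2}.$$

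Since $\beta'+(r-1)\beta=1$ and $\beta\le\beta'$, we have $\beta\le1/r$.

**Rademacher factors.** The case $r=1$ is covered by Theorem 5.1. For $r\ge3$ we have $\beta=\beta'=1/r$, so $s\le2/r+o(1)$. Both $h$ and $\theta$ are $o(1)$. Theorem 4.5(c) gives

$$S_{\rm mem}\le\tfrac52+\tfrac3r+o(1)\le3.5+o(1).$$

**Uniform factors.** Now $(x^{(k)})^2\le3$. So we may take $h=1+o(1)$, and $\beta'\le3/r$ gives $s\le3/r+o(1)$. The variable $(x^{(1)})^2-1$ has second moment $\frac45$ and third moment $\frac{16}{35}$. Put $g=\|x\|^2/r-1$. By symmetry, $\mathbb E[g^2xx^\top]=\mathbb E[g^2(1+g)]\,I$. The law of large numbers then gives

$$\theta^2\to\tfrac14\,\mathbb E[g^2(1+g)]=\frac1{5r}+\frac4{35r^2}.$$

For $r\ge10$, Theorem 4.5(c) yields

$$S_{\rm mem}\le\frac72+\frac3{2r}+\frac73\sqrt{\frac1{5r}+\frac4{35r^2}}+o(1)\le3.99+o(1).$$

In each case, comparison with $S_{\rm gen}$ through Corollary 4.4 completes the proof. ∎
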